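\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pb}{\mathcal{P}_{\mathrm{bd}}}
\newcommand{\Ps}{\mathcal{P}_{\mathrm{sg}}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Learning the Optimal Nonlinear Combiner for Multi-Agent Systems Without Ground Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several agents measure a quantity that changes over time. Each report carries a systematic bias, a stochastic bias of unknown distribution, and Gaussian noise of unknown level. An oracle knowing all three would combine the reports nonlinearly, and can beat every weighted average by an arbitrarily large factor. When can this oracle be matched from $T$ rounds of reports, if the true values are never revealed?

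We prove that for linear systematic biases and bounded stochastic biases the minimax excess mean squared error lies between $c/T$ and $C(\log T)^5/T$, provided there are at least three agents and no bias pattern is common to all of them. Both provisos are necessary. No assumption is made on characteristic functions, and the bias distributions themselves can be estimated only at logarithmic rates. For unbounded stochastic biases the picture changes. With sub-Gaussian tails of scale $\tau$ above the noise level $\sigma$, the minimax excess is $T^{-\Theta(\sigma^2/\tau^2)}$. If we only know that all moments are finite, it need not tend to zero. We also show that empirical Bayes estimation from two reports with different, unknown error laws of the bounded-plus-Gaussian type attains the full Bayes risk at a nearly parametric rate.
\end{abstract}

\section{Introduction}

Sensor networks, forecasting ensembles and panels of annotators all produce several imperfect reports of one quantity. Reference measurements are usually scarce, so the rule for merging the reports has to be learned from the way the agents disagree.

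Alamouti and Arjomandi \cite{AA} ask when unknown biases can be learned well enough to recover optimal performance, and when the attempt is futile. They split each bias into a part predictable from covariates and a stochastic part. Their method subtracts an estimate of the first part, treats the second as irreducible, and takes an inverse-variance average.

The stochastic part, however, is reducible. If a sensor jumps between a few offsets, its disagreement with the others reveals which offset is active. Section 5 gives a system in which this lowers the mean squared error (MSE) by a factor above 200. Exploiting it seems to require the distribution of every agent's stochastic bias. Recovering these distributions is a Gaussian deconvolution problem, whose error decays only logarithmically \cite{Fan}. Our key finding is that the optimal combining rule is far easier to learn than the distributions that define it.

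Consider $K$ agents who report on $\theta_t\in\mathbb{R}$ at times $t=1,\dots,T$:
\begin{equation}
Y_{i,t}=\theta_t+f_i(X_{i,t})+\nu_{i,t}+\varepsilon_{i,t},\qquad \varepsilon_{i,t}\sim\mathcal{N}(0,\sigma_i^2).
\end{equation}
Only the reports $Y_{i,t}$ and covariates $X_{i,t}$ are observed. The sequence $\theta_t$ is arbitrary. The systematic biases $f_i$, the laws of the centered stochastic biases $\nu_{i,t}$, and the noise levels $\sigma_i\in[\sigma,\bar\sigma]$ are unknown. The \emph{regret} of a procedure is its MSE minus that of an oracle who knows everything except $\theta$. For linear $f_i$ we obtain the following answer. ``Separated'' means that no bias pattern can be shared by all agents.

\begin{center}
\begin{tabular}{lll}
\toprule
Agents and covariates & Stochastic biases & Minimax regret\\
\midrule
$K\ge3$, separated & bounded & between $c/T$ and $C(\log T)^5/T$\\
$K\ge3$, separated & $\tau$-sub-Gaussian, $\tau\ge\bar\sigma$ & $T^{-\Theta(\sigma^2/\tau^2)}$\\
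$K\ge3$, separated & all moments finite & bounded away from $0$\\
$K=2$, or not separated & even if absent & bounded away from $0$\\
\bottomrule
\end{tabular}
\end{center}

The paper makes three contributions. First, we prove that two systems whose disagreements have nearly the same distribution have nearly the same optimal combiner (Theorems \ref{thm:bd} and \ref{thm:sg}). Second, we construct systems for which this fails, which gives the lower bounds (Theorem \ref{thm:lower}). Third, we give a procedure that attains the upper bounds (Theorem \ref{thm:alg}), and apply it to empirical Bayes estimation with unknown error laws (Corollary \ref{cor:eb}).

\section{Related Work}

\subsection{Multi-Source Information Fusion}

Estimating the precision of instruments from their disagreements goes back to Grubbs \cite{Grubbs}. Work on Gaussian sources with unknown variances \cite{CDKL,CV,HSS} asks how closely the inverse-variance mean can be approached. Aytin et al.\ \cite{Aytin} train a neural model of sensor biases and precisions without labels. The oracle in these works, as in \cite{AA}, is a weighted average. For general error laws the right oracle is Pitman's estimator \cite{Pitman}, and this is our benchmark.

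\subsection{Bias Correction and Calibration}

Kotlarski \cite{Kot} showed that the differences of three independent variables determine their laws up to location if the characteristic functions do not vanish. Estimators built on this fact \cite{LV,CK} have rates governed by lower bounds on those functions. Analyticity permits zeros \cite{EW,GLL}. These papers estimate latent distributions. Our Lemma \ref{lem:id} uses the logarithmic derivative on which Kotlarski-type estimators rest, but applies it directly to the combining rule. Spectral gaps are a known cause of non-uniqueness in such problems \cite{JK}. Our lower bounds arrange them so that the combining rule itself changes.

\subsection{Theoretical Foundations}

Two lines of work are closest to ours. For \emph{known} Gaussian noise, Jiang and Zhang \cite{JZ} bound empirical Bayes regret by squared Hellinger distance times a cubed logarithm, and obtain regret $(\log T)^5/T$; see \cite{SG} for several dimensions. We follow their plan of passing through Hellinger distance. Their starting point is Tweedie's formula, which is unavailable when the error laws are unknown.

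For \emph{unknown} noise, Ignatiadis et al.\ \cite{Aurora} use one replicate as a noisy label for the rest, as is also done in image denoising \cite{N2N}. They allow more general exchangeable errors than we do, but their benchmarks are built from Bayes rules that see one replicate fewer. To our knowledge, no earlier result reaches the oracle that uses all reports at a nearly parametric rate under unknown nonparametric error laws.

\section{Theoretical Framework}

\subsection{Bias Decomposition and the Oracle}

The vectors $X_t=(X_{1,t},\dots,X_{K,t})$ are i.i.d., and $\theta$ may depend on them in any way. All $\nu_{i,t}$ and $\varepsilon_{i,t}$ are independent of each other and of $(X,\theta)$, with laws that do not depend on $t$. We write $\xi_i=\nu_i+\varepsilon_i$, and call the law $P$ of $(\nu_i,\varepsilon_i)_{i\le K}$ the \emph{error model}. Throughout, $T\ge3$.

\begin{definition}[Error Classes]
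Fix $0<\sigma<\bar\sigma$. We require $\E\nu_i=0$ and $\sigma_i\le\bar\sigma$ for all $i$, and $\sigma_i\ge\sigma$ for $i\ge2$. The class $\Pb(a)$ consists of such models with $|\nu_i|\le a$. The class $\Ps(\tau)$ consists of those with $\E e^{s\nu_i}\le e^{\tau^2s^2/2}$ for all real $s$.
\end{definition}

Hoeffding's lemma gives $\Pb(a)\subset\Ps(a)$. We allow $\sigma_1<\sigma$ for use in Corollary \ref{cor:eb}; the lower bounds do not use this freedom.

\begin{definition}[Linear Biases and Separation]
In the linear bias model, $f_i(x)=\beta_i^\top x$ with $|\beta_i|\le1$, $|X_i|\le1$ and $\E X_iX_i^\top$ nonsingular. An agent may have no covariates, and then $f_i=0$. The covariates are \emph{separated} if $\gamma_1^\top X_1=\dots=\gamma_K^\top X_K$ almost surely forces every $\gamma_i=0$.
\end{definition}

\begin{definition}[Oracle and Regret]
Let $D=(\xi_i-\xi_1)_{2\le i\le K}$ be the \emph{disagreement}, and let $p=p_P$ be its density. Put
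\[
m_P(x)=\E[\xi_1\mid D=x],\qquad \MSE^*(P)=\E(\xi_1-m_P(D))^2 .
\]
The oracle outputs $Y_{1,t}-f_1(X_{1,t})-m_P(D_t)$. For a class $\mathcal{P}$, the minimax regret in the linear bias model is
\[
\cR_T(\mathcal{P})=\inf_{\hat\theta}\ \sup_{\theta,\ \beta,\ P\in\mathcal{P}}\Big\{\frac1T\sum_{t=1}^T\E(\hat\theta_t-\theta_t)^2-\MSE^*(P)\Big\}.
\]
\end{definition}

The oracle is Pitman's estimator. No procedure has smaller worst-case MSE over $\theta$, even with $f$ and $P$ known; this classical fact also follows from Step 1 of the proof of Theorem \ref{thm:lower}.

For a second model $\tilde P$ we mark all objects with a tilde. The cost of using its combiner when $P$ is true, and the observable distance between the models, are
\[
\Delta(P,\tilde P)=\int(m-\tilde m)^2p,\qquad H^2(p,\tilde p)=\int(\sqrt p-\sqrt{\tilde p})^2 .
\]
Constants $c,C>0$ may depend on $K$, the class parameters and the covariate law. Constants $c_K,C_K$ depend on $K$ alone. All may change from line to line.

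\subsection{A Combining Identity}

Let $q_j(x)=\E[\xi_j\mid D=x]\,p(x)$, so that $m=q_1/p$. Put $\delta=p-\tilde p$ and $\delta_j=q_j-\tilde q_j$. Since $\xi_j-\xi_1=D_j$,
\begin{equation}\label{eq:switch}
\delta_j-\delta_1=x_j\,\delta\qquad(j\ge2).
\end{equation}
For $z\in\mathbb{C}^K$ with $\sum_iz_i=0$, define $\cL g(z)=\int g(x)\exp(\sum_{i\ge2}z_ix_i)\,dx$. Let $M_i(s)=\E e^{s\xi_i}$. For distinct agents $j,k,l$, set
\[
F(s)=\E e^{s(\xi_j-\xi_k)},\qquad G(s)=\E\big[(\xi_j-\xi_l)e^{s(\xi_j-\xi_k)}\big].
\]
Both are expectations of functions of $D$. For any such function $g$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
|\E g(D)-\tilde\E g(D)|\le H(p,\tilde p)\,\big(2\E|g(D)|^2+2\tilde\E|g(D)|^2\big)^{1/2}.
\end{equation}

\begin{lemma}[Combining Identity]\label{lem:id}
For sub-Gaussian models, $F(s)=M_j(s)M_k(-s)$, $G(s)=M_j'(s)M_k(-s)$, and
\begin{equation}\label{eq:id}
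F\,\cL\delta_j=G\,\cL\delta+(G-\tilde G)\,\cL\tilde p-(F-\tilde F)\,\cL\tilde q_j ,
\end{equation}
where $F,G,\tilde F,\tilde G$ are evaluated at $z_j$ and the transforms at $z$. For purely imaginary arguments, finite means suffice.
\end{lemma}

\begin{proof}
Independence and $\E\xi_l=0$ give the formulas for $F$ and $G$. Also $\cL p=\prod_iM_i(z_i)$ and $\cL q_j=M_j'(z_j)\prod_{i\ne j}M_i(z_i)$. Hence $F\,\cL q_j=G\,\cL p$. Subtract the same equation for $\tilde P$.
\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
For $P\in\Ps(\tau)$, both $\E[\xi_1^2\mid D=x]$ and $|\nabla m_P(x)|$ are at most $C(1+|x|^2)$. In particular $|m_P(x)|\le C(1+|x|)$, and $\Delta\le C$ on this class.
\end{lemma}

\begin{proof}
Write $D=V+Z$, where $V=(\nu_i-\nu_1)_{i\ge2}$ and $Z\sim\mathcal{N}(0,\Sigma)$ with $\sigma^2I\preceq\Sigma\preceq K\bar\sigma^2I$. Regressing $\varepsilon_1$ on $Z$ gives $\xi_1=\nu_1+b\cdot(D-V)+\varepsilon'$. Here $|b|\le C$, and $\varepsilon'$ is a centered Gaussian independent of $(\nu,D)$.

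Jensen's inequality gives $p(x)\ge e^{-C(1+|x|^2)}$. The posterior of $\nu$ has density at most $C/p(x)$ with respect to its prior. For small $c$ we have $\E e^{c|\nu|^2}\le C$, and so
\[
c\,\E[|\nu|^2\mid D=x]\le\log\E[e^{c|\nu|^2}\mid D=x]\le C(1+|x|^2).
\]
Both bounds follow, since $\nabla m_P(x)=b+\Sigma^{-1}\mathrm{Cov}(V,\nu_1-b\cdot V\mid D=x)$.
\end{proof}

To use \eqref{eq:id} we must divide by $F$, which may vanish. We use two standard devices from complex analysis. The second is a form of Landau's lemma \cite[\S3.9]{Tit}.

\begin{lemma}[Division]\label{lem:div}
(a) If $g,h$ are entire and $g(0)=1$, then $|h(1)|\le\max_{|t|=2}|gh|\cdot\max_{|t|=2}|g|^2$.

(b) Let $g_1,g_2$ be entire with $g_i(0)=1$ and $|g_i(s)|\le e^{a|s|}$. If $\rho\ge2+|s_0|$, there is $r\in(0,1/\rho]$ such that on the circle $|s-s_0|=r$,
\[
|g_i'/g_i|\le C\rho^3,\qquad |g_i|\ge e^{-C\rho\log\rho}\qquad(i=1,2).
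\]
\end{lemma}

\begin{proof}
(a) Let $B=\log\max_{|t|=2}|g|$. On $|t|=2$ the function $B-\log|g|$ is nonnegative, and its mean is at most $B$ by Jensen's formula. The Poisson kernel at $t=1$ is at most $3$, so the Poisson integral of $-\log|g|$ is at most $2B$. Now apply subharmonicity to $\log|h|=\log|gh|-\log|g|$.

(b) By Jensen's formula, $g_i$ has at most $C\rho$ zeros $\zeta$ in $|s|\le2\rho$. Write $g_i=h_i\prod_\zeta(1-s/\zeta)$. Each factor has modulus at least $1$ on $|s|=4\rho$, so $|h_i|\le e^{4a\rho}$ inside that circle. Also $h_i(0)=1$, and $h_i$ has no zero in $|s|\le2\rho$. The Borel--Carath\'eodory inequality gives $|\log h_i|\le C\rho$ and $|h_i'/h_i|\le C$ on $|s|\le\rho$.

Choose $r\in(0,1/\rho]$ at distance at least $c/\rho^2$ from the at most $C\rho$ numbers $|\zeta-s_0|$ belonging to either function. On that circle $|s-\zeta|\ge c/\rho^2$ and $|1-s/\zeta|\ge c/\rho^3$. Both claims follow.
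\end{proof}

\subsection{Performance Bounds}

The next theorem is the central result of the paper.

\begin{theorem}[Stability of the Optimal Combiner]\label{thm:bd}
Let $K\ge3$ and $P,\tilde P\in\Pb(a)$. If $H(p,\tilde p)\le\eta$ with $0<\eta\le2$, then
\[
\Delta(P,\tilde P)\le C\eta^2\log^3(4/\eta).
\]
\end{theorem}

Division by $F$ in \eqref{eq:id} magnifies errors at a Gaussian rate. But by \eqref{eq:switch} we are free to use a different agent $j$ at each complex frequency. We show that for the best choice the magnification is strictly weaker than the decay supplied by the measurement noise.

\begin{proof}
By Lemma \ref{lem:growth} we may assume that $\eta$ is small, so that $R=\sqrt{\log(1/\eta)}$ exceeds any given constant. Let $n=K-1$ and $N_i(s)=\E e^{s\nu_i}$.

\textbf{Step 1: The noise levels nearly agree.}
Fix $j\ne k$ and let $\lambda=\sigma_j^2+\sigma_k^2$. For real $s>0$,
\[
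1\le e^{\lambda s^2/2}\le F(s)\le e^{\lambda s^2/2+2as},
\]
and likewise for $\tilde F$ with $\tilde\lambda$. By \eqref{eq:hell}, $|F-\tilde F|(s)\le2\eta e^{2\bar\sigma^2s^2+2as}$, which is at most $1$ at $s=R/(2\bar\sigma)$. At that point $F/\tilde F\in[1/2,2]$, so $|\lambda-\tilde\lambda|\le C/R$. Each variance is a linear combination of three such pairwise sums. Therefore
\begin{equation}\label{eq:var}
|\sigma_i^2-\tilde\sigma_i^2|\le C/R\qquad\text{for all }i.
\end{equation}

\textbf{Step 2: A weighted norm.}
Replace $D$ by $\Sigma^{-1/2}D$ in both models, where $\Sigma$ is the Gaussian covariance under $P$, and keep the same notation. This changes neither $H$ nor $\Delta$, and \eqref{eq:switch} gives $|\delta_j-\delta_1|\le C|x||\delta|$. Now $D=V+\mathcal{N}(0,I)$ under $P$ and $D=\tilde V+\mathcal{N}(0,\tilde\Sigma)$ under $\tilde P$, with $|V|,|\tilde V|\le C$ and $\|\tilde\Sigma-I\|\le C/R$.

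Let $\varphi$ be the standard Gaussian density and $\ell_0=\log((p+\tilde p)/\varphi)$. The gradient of $\ell_0$ is a convex combination of
\[
\E[V\mid D=x]\qquad\text{and}\qquad(I-\tilde\Sigma^{-1})x+\tilde\Sigma^{-1}\tilde\E[\tilde V\mid D=x].
\]
Hence $|\nabla\ell_0(x)|\le C(1+|x|/R)$. Also $|\ell_0(0)|\le C$. Let $\ell$ be $\ell_0$ composed with the projection onto the ball $|x|\le3R$. Then $\ell$ is $C$-Lipschitz on $\mathbb{R}^n$. Define
\[
\|g\|_*^2=\int g^2e^{-\ell}/\varphi .
\]
Inside the ball the weight is $1/(p+\tilde p)$, and $\int\delta^2/(p+\tilde p)\le2\eta^2$. Outside it, $|\ell_0|+|\ell|\le C|x|^2/R$. So both $(1+|x|^2)\delta^2e^{-\ell}/\varphi$ and $(1+|x|^2)p$ are at most $Ce^{-|x|^2/3}$ there, and their integrals over $|x|>3R$ are at most $Ce^{-2R^2}=C\eta^2$. Thus
\begin{equation}\label{eq:known}
\|\delta\|_*\le C\eta,\qquad\|\delta_j-\delta_1\|_*\le CR\eta .
\end{equation}
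Next, direct expansion shows that
\begin{equation}\label{eq:alg}
(m-\tilde m)(p+\tilde p)=2\delta_1-(m+\tilde m)\delta .
\end{equation}
Use \eqref{eq:alg} inside the ball and Lemma \ref{lem:growth} throughout. This gives $\Delta\le C\|\delta_1\|_*^2+CR^2\eta^2$. It remains to prove $\|\delta_1\|_*\le CR^3\eta$.

\textbf{Step 3: Passing to complex frequencies.}
Parametrize $z$ by $w=\Sigma^{1/2}(z_2,\dots,z_K)^\top\in\mathbb{C}^n$. With the dot denoting the bilinear product,
\[
w\cdot w=\sum_i\sigma_i^2z_i^2,\qquad|w|^2=\sum_i\sigma_i^2|z_i|^2,\qquad c|z|\le|w|\le C|z| .
\]
In the new coordinates $\cL g=\int g(x)e^{w\cdot x}dx$. Following Bargmann \cite{Barg}, let $\cB g(w)=e^{-w\cdot w/2}\cL g$. Let $d\mu=e^{-|w|^2-\ell(2\,\mathrm{Re}\,w)}dw$. Apply Plancherel's theorem in $\mathrm{Im}\,w$ and substitute $y=2\,\mathrm{Re}\,w$:
\[
\int|\cB g|^2d\mu=\pi^n\int g(x)^2e^{|x|^2/2}\int e^{-|y-x|^2/2-\ell(y)}\,dy\,dx .
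\]
Since $\ell$ is $C$-Lipschitz, the inner integral is within constant factors of $e^{-\ell(x)}$. Hence
\begin{equation}\label{eq:equiv}
c\|g\|_*^2\le\int|\cB g|^2d\mu\le C\|g\|_*^2 .
\end{equation}
We have $\cB\tilde p=\prod_ie^{(\tilde\sigma_i^2-\sigma_i^2)z_i^2/2}\tilde N_i(z_i)$. The formula for $\cB\tilde q_j$ has $\tilde N_j'+\tilde\sigma_j^2z_j\tilde N_j$ in place of $\tilde N_j$, and $\cB q_j$ is analogous. By \eqref{eq:var},
\begin{equation}\label{eq:triv}
|\cB\tilde p|+|\cB\tilde q_j|+|\cB q_j|\le Ce^{C|w|+C|w|^2/R}.
\end{equation}

\textbf{Step 4: Choosing an agent for each frequency.}
Let $k_0$ be an agent with the smallest $\sigma_i$, and let $k_1$ be any other agent. Give $k_0$ the partner $k(k_0)=k_1$, and give every other $j$ the partner $k(j)=k_0$. Put $\lambda_j=\sigma_j^2+\sigma_{k(j)}^2>0$.

The ratios $\sigma_j^2/\lambda_j$ for $j=k_0,k_1$ sum to $1$, and each remaining ratio is at least $1/2$. As $K\ge3$, their total is at least $3/2$. Since $|w|^2=\sum_j(\sigma_j^2/\lambda_j)\,\lambda_j|z_j|^2$, every $w$ has an index $j=j(w)$ with
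\begin{equation}\label{eq:gain}
\lambda_j|z_j|^2\le\tfrac23|w|^2 .
\end{equation}

\textbf{Step 5: Division.}
Fix $|w|\le2R$. Take $j=j(w)$, $k=k(j)$, and any third agent $l$. For real $\alpha$,
\[
\E\big[(1+(\xi_j-\xi_l)^2)e^{2\alpha(\xi_j-\xi_k)}\big]\le Ce^{2\lambda_j\alpha^2+C|\alpha|}.
\]
By \eqref{eq:var}, the same holds under $\tilde P$ with an extra factor $e^{C\alpha^2/R}$. Because $(\mathrm{Re}\,s)^2-\mathrm{Re}(s^2)/2=|s|^2/2$, inequality \eqref{eq:hell} gives, for complex $s$,
\begin{equation}\label{eq:pair}
|e^{-\lambda_js^2/2}|\,\big(|F-\tilde F|+|G-\tilde G|\big)(s)\le C\eta\,e^{\lambda_j|s|^2/2+C|s|+C|s|^2/R}.
\end{equation}
Away from the zeros of $F$, identity \eqref{eq:id} reads
\begin{equation}\label{eq:quot}
\cB\delta_j=\Big(\sigma_j^2z_j+\frac{N_j'(z_j)}{N_j(z_j)}\Big)\cB\delta+\frac{e^{-\lambda_jz_j^2/2}\big[(G-\tilde G)\,\cB\tilde p-(F-\tilde F)\,\cB\tilde q_j\big]}{N_j(z_j)N_k(-z_j)} .
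\end{equation}
Apply Lemma \ref{lem:div}(b) to $N_j(s)$ and $N_k(-s)$, with $s_0=z_j$ and $\rho=2+|z|$, to get a radius $r$. Evaluate \eqref{eq:quot} at the points obtained by replacing $(z_j,z_k)$ with $(z_j+t,z_k-t)$, where $|t|=r$. These points lie within $C/\rho$ of $w$.

At these points the coefficient of $\cB\delta$ is at most $C\rho^3\le CR^3$. By \eqref{eq:triv}, \eqref{eq:gain} and \eqref{eq:pair}, the second term is at most
\[
C\eta\,e^{|w|^2/3+C\rho\log\rho}\le C\eta\,e^{2|w|^2/5}.
\]
The left side of \eqref{eq:quot} is entire in $t$. The maximum principle therefore gives
\begin{equation}\label{eq:point}
|\cB\delta_{j(w)}(w)|\le CR^3S(w)+C\eta\,e^{2|w|^2/5},\qquad S(w)=\sup_{|w'-w|\le C/(2+|w|)}|\cB\delta(w')| .
\end{equation}

\textbf{Step 6: Integration.}
By the sub-mean value inequality, $S(w)^2$ is at most a constant times the average of $|\cB\delta|^2$ over the concentric ball of twice the radius. On that ball, $2+|w'|$ and the density of $\mu$ vary by bounded factors. Fubini's theorem, \eqref{eq:equiv} and \eqref{eq:known} give
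\[
\int S^2d\mu\le C\int|\cB\delta|^2d\mu\le C\eta^2 .
\]
Also $\int e^{4|w|^2/5}d\mu\le C$, since $|\ell(y)|\le C(1+|y|)$. Combine these bounds with \eqref{eq:point}, \eqref{eq:equiv}, \eqref{eq:known} and
\[
|\cB\delta_1|\le|\cB\delta_{j(w)}|+\sum_j|\cB(\delta_j-\delta_1)| .
\]
The result is $\int_{|w|\le2R}|\cB\delta_1|^2d\mu\le CR^6\eta^2$. On $|w|>2R$, \eqref{eq:triv} bounds $|\cB\delta_1|^2$ times the density of $\mu$ by $Ce^{-3|w|^2/4}$, whose integral there is at most $C\eta^2$. By \eqref{eq:equiv}, $\|\delta_1\|_*\le CR^3\eta$, as required.
\end{proof}

For sub-Gaussian biases the same identity gives a power law. Theorem \ref{thm:lower} will show that its exponent has the right order.

\begin{theorem}[Sub-Gaussian Biases]\label{thm:sg}
Let $K\ge3$, $P,\tilde P\in\Ps(\tau)$ and $v^2=\bar\sigma^2+\tau^2$. If $H(p,\tilde p)\le\eta$ with $0<\eta\le2$, then $\Delta(P,\tilde P)\le C\eta^{c_K\sigma^2/v^2}$.
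\end{theorem}

\begin{proof}
We may assume that $\eta$ is small. We use the original coordinates and $(j,k,l)=(1,2,3)$.

\textbf{Step 1: Division along a complex line.}
For real vectors $\alpha$, both models satisfy $\E e^{\alpha\cdot\xi}\le e^{v^2|\alpha|^2/2}$. By Cauchy--Schwarz, each of $F,G,\cL\tilde p,\cL\tilde q_1$ in \eqref{eq:id} has modulus at most $Ce^{C_Kv^2|z|^2}$. By \eqref{eq:hell}, each of $F-\tilde F$, $G-\tilde G$ and $\cL\delta$ obeys this bound with an extra factor $\eta$. Lemma \ref{lem:div}(a), with $g(t)=F(tz_1)$ and $h(t)=\cL\delta_1(tz)$, gives $|\cL\delta_1(z)|\le C\eta e^{C_Kv^2|z|^2}$.

\textbf{Step 2: Interpolation.}
Take $(z_2,\dots,z_K)=\ii u$ with $u$ real. Step 1 and the Gaussian noise of agents $2,\dots,K$ give
\[
|\cL\delta_1|\le C\min\{\eta e^{C_Kv^2|u|^2},\,e^{-\sigma^2|u|^2/2}\}\le C\eta^\gamma e^{-\sigma^2|u|^2/4},\qquad\gamma=\frac{\sigma^2}{4C_Kv^2+2\sigma^2}.
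\]
So $\|\delta_1\|_2\le C\eta^\gamma$ by Plancherel's theorem. Also $\|\delta\|_1\le2\eta$.

\textbf{Step 3: Truncation.}
We have $(m-\tilde m)p=\delta_1-\tilde m\delta$. By Lemma \ref{lem:growth}, the ball $|x|\le C\sqrt{\log(1/\eta)}$ contributes at most $C\eta^\gamma\log^{C_K}(1/\eta)$ to $\Delta$. Its complement contributes at most $C\eta$, because $D$ is sub-Gaussian. Hence $\Delta\le C\eta^{\gamma/2}$.
\end{proof}

\subsection{Sample Requirements}

\begin{theorem}[Lower Bounds]\label{thm:lower}
\begin{enumerate}
\item[(a)] For both error classes, $\cR_T\ge c/T$. If $K=2$ or the covariates are not separated, then $\cR_T\ge c$.
\item[(b)] For $K\ge3$, $\cR_T(\Ps(\tau))\ge c\,T^{-C_K\sigma^2/\tau^2}$.
\item[(c)] For $K\ge3$ there are two error models $P_\pm$, with all $\sigma_i=\sigma$ and centered $\nu_i$ having all moments finite, such that $\cR_T(\{P_+,P_-\})\ge c$ for every $T$.
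\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Reduction to two models.}
Let $f=0$, pick one of two models $P_\pm$ by a fair coin, and draw the $\theta_t$ independently from $\mathcal{N}(0,\Lambda^2)$. The data amount to $(Y_{1,t},D_t)_{t\le T}$, and estimating $\theta_t$ amounts to estimating $\xi_{1,t}$.

As $\Lambda\to\infty$, the joint law of the errors and $(Y_{1,t})_t$ is within vanishing total variation distance of a law under which the two are independent. The minimum MSE of a bounded target is uniformly continuous in total variation. Truncating the square-integrable variable $\xi_{1,t}$ therefore shows that the Bayes risk at time $t$ tends to
\[
\E\,\mathrm{Var}(\xi_{1,t}\mid D_1,\dots,D_T)=\frac{\MSE^*(P_+)+\MSE^*(P_-)}2+\int\frac{p_+^{\otimes T}p_-^{\otimes T}}{2(p_+^{\otimes T}+p_-^{\otimes T})}\,(m_+-m_-)^2(x_t).
\]
The fraction in the integral is at least a quarter of the smaller density, and a minimum of products is at least the product of the minima. So every class containing $P_\pm$ satisfies
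\begin{equation}\label{eq:two}
\cR_T\ge\frac14\Big(1-\TV\big(p_+^{\otimes(T-1)},p_-^{\otimes(T-1)}\big)\Big)\int(m_+-m_-)^2\min(p_+,p_-).
\end{equation}

\textbf{Step 2: Part (a).}
Take $\nu=0$. If $\sigma_i=\sigma$ for $i\ge2$, then
\[
m(x)=-\frac{\sigma_1^2}{\sigma^2+(K-1)\sigma_1^2}\sum_{i\ge2}x_i .
\]
Compare $\sigma_1^2=\sigma^2$ with $\sigma_1^2=\sigma^2+c/\sqrt T$ for small $c$. The divergence per round is $O(c^2/T)$, so Pinsker's inequality and \eqref{eq:two} give a bound of order $1/T$. For $K=2$, exchanging the noise levels $\sigma$ and $\bar\sigma$ preserves $p$ and changes $m$.

If the covariates are not separated, take a nonzero $\gamma$ with $|\gamma_i|\le1$ and common value $g(X)$. Then $\E g^2>0$. The systems $(\beta,\theta_t)=(\pm\gamma,\vartheta_t\mp g(X_t))$ produce the same data as $(0,\vartheta_t)$. Their average MSE is $\E g^2$ plus the MSE for $\vartheta$. The supremum of the latter is at least $\MSE^*(P)$, by Step 1 with $P_+=P_-$.

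\textbf{Step 3: A modulated construction.}
Fix $b,\Omega>0$. Put $\Omega_j=2^{j-1}\Omega$ for $j<K$ and $\Omega_K=-(2^{K-1}-1)\Omega$. For $e\in\{-1,0,1\}^K$, the sum $\sum_je_j\Omega_j$ is zero if all $e_j$ are equal, and has modulus at least $\Omega$ otherwise.

Let $h$ be a symmetric density with all moments finite. Suppose that its characteristic function $\chi$ satisfies $\chi=\chi'=0$ at every nonzero multiple of $\Omega$. Define $P_\pm$ by setting all $\sigma_j=\sigma$ and giving $\nu_j$ the density
\[
\tfrac12h(x+s)+\tfrac12h(x-s)(1+\cos\Omega_jx),\qquad s=\pm b .
\]
This is nonnegative, and the conditions on $\chi$ give it mass one and mean zero. The characteristic function of $\xi_j$ is
\[
e^{-\sigma^2u_j^2/2}\Big[\chi(u_j)\cos bu_j+\frac14\sum_{e_j=\pm1}\chi(u_j-e_j\Omega_j)\,e^{\ii s(u_j-e_j\Omega_j)}\Big].
\]
Expand the product $\Phi_s(u)$ of these functions into terms indexed by $e\in\{-1,0,1\}^K$, with $e_j=0$ selecting the first summand.

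\textbf{Step 4: The disagreements are close.}
The characteristic function of $D$ is $\Phi_s$ restricted to $\sum_ju_j=0$. On this hyperplane the three terms with all $e_j$ equal do not depend on $s$. In every other term, some $|u_j-e_j\Omega_j|$ is at least $\Omega/K$. Put $\kappa=\sup_{|t|\ge\Omega/K}|\chi(t)|$. Then $|\Phi_b-\Phi_{-b}|\le C\kappa e^{-\sigma^2|u|^2/2}$ on the hyperplane, so $\|p_+-p_-\|_2\le C\kappa$.

Splitting at radius $r$ and using Markov's inequality gives $\|p_+-p_-\|_1\le C\kappa r^{(K-1)/2}+Cr^{-(K-1)/2}$. Hence
\begin{equation}\label{eq:tv}
\TV(p_+,p_-)\le C\kappa^{1/2},
\end{equation}
where $C$ now also depends on bounds for $b$ and the moments of $h$.

\textbf{Step 5: The combiners differ.}
On the same hyperplane, the Fourier transform of $m_\pm p_\pm$ is $-\ii\,\partial_{u_1}\Phi_{\pm b}$. Evaluate it at $u=(\Omega_1,\dots,\Omega_K)$. Every term with some $e_j\ne1$ has a double zero there. The remaining term is $\Theta(u)e^{\ii s\sum_ju_j}$, where $\Theta$ does not depend on $s$ and equals $4^{-K}\exp(-\sigma^2\sum_j\Omega_j^2/2)$ at this point. The two transforms thus differ by $2b\Theta$, and
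\[
\|m_+p_+-m_-p_-\|_1\ge A:=2b\,4^{-K}e^{-4^K\sigma^2\Omega^2/2}.
\]
By Cauchy--Schwarz and \eqref{eq:tv}, $\int|m_\pm|\,(p_\pm-\min(p_+,p_-))\le C\kappa^{1/4}$. A second use of Cauchy--Schwarz in \eqref{eq:two} gives
\begin{equation}\label{eq:final}
\cR_T\ge\tfrac14(1-CT\kappa^{1/2})_+\,(A-C\kappa^{1/4})_+^2 .
\end{equation}

\textbf{Step 6: Choice of $h$.}
For (c), let $b=1$ and $\Omega=K$. Let $h$ be the normalized square of the inverse Fourier transform of a real, even, smooth bump supported in $[-1/2,1/2]$. Then $h$ has all moments and $\chi(t)=0$ for $|t|\ge1$. So $\kappa=0$, and \eqref{eq:final} proves (c).

For (b), let $h$ be the density of the sum of an $\mathcal{N}(0,b^2)$ variable and two uniform variables on $[-\pi/\Omega,\pi/\Omega]$, all independent. Then
\[
\chi(t)=e^{-b^2t^2/2}\Big(\frac{\sin(\pi t/\Omega)}{\pi t/\Omega}\Big)^2
\]
has the required double zeros. Take $\Omega=4K\sqrt{\log T}/b$, so that $\kappa\le T^{-8}$ and $2\pi/\Omega\le b$. Each $\nu_j$ is centered with density at most $h(x-b)+h(x+b)$. Hence $\mathbb{P}(|\nu_j|>x)\le4e^{-x^2/(6b^2)}$, and $P_\pm\in\Ps(\tau)$ when $b$ is a small absolute multiple of $\tau$.

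Now $A^2=c\,T^{-\alpha}$ with $\alpha=16K^24^K\sigma^2/b^2$. If $\alpha\le1$ and $T$ is large, \eqref{eq:final} gives $\cR_T\ge c\,T^{-\alpha}$. In the remaining cases this bound follows from (a).
\end{proof}

\section{Algorithm}

\subsection{Blind Pitman Combining}

The stability theorems reduce the task to fitting the distribution of the disagreements.

\textbf{Inputs:} Reports and covariates for $T$ rounds, and a class $\mathcal{P}$ equal to $\Pb(a)$ or $\Ps(\tau)$.

\textbf{Outputs:} Estimates $\hat\theta_1,\dots,\hat\theta_T$.

\textbf{Initialization:} Form the finite set $\mathcal{Q}\subset\mathcal{P}$ of Section 4.2.2. Split the rounds into three nearly equal blocks. Run the following steps three times, rotating the roles of the blocks.

\textit{Step 1: Learn systematic biases.} Compute $\hat f_1,\dots,\hat f_K$ from the first block, using only covariates and differences of reports. Put $\hat Y_{i,t}=Y_{i,t}-\hat f_i(X_{i,t})$ and $\hat D_t=(\hat Y_{i,t}-\hat Y_{1,t})_{i\ge2}$.

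\textit{Step 2: Fit an error model.} With the sum taken over the second block, choose
\[
\hat P\in\arg\min_{Q\in\mathcal{Q}}\ \max_{Q'\in\mathcal{Q}}\ \sum_t\frac{\sqrt{p_{Q'}}-\sqrt{p_Q}}{\sqrt{p_{Q'}}+\sqrt{p_Q}}(\hat D_t).
\]

\textit{Step 3: Combine.} On the third block, output $\hat\theta_t=\hat Y_{1,t}-m_{\hat P}(\hat D_t)$.

Step 2 is the $\rho$-estimator of Baraud and Birg\'e \cite{BB}. Their risk bound for finite models states that, given $N$ i.i.d.\ observations from any density $p^*$,
\begin{equation}\label{eq:rho}
\E H^2(p^*,p_{\hat P})\le C\Big(\min_{Q\in\mathcal{Q}}H^2(p^*,p_Q)+\frac{\log(2|\mathcal{Q}|)}N\Big).
\end{equation}

\subsection{Implementation Details}

\subsubsection{Systematic Biases}

In the linear model, $Y_i-Y_1=\beta_i^\top X_i-\beta_1^\top X_1+D_i$. Fit these equations jointly by least squares and project each $\hat\beta_i$ onto the unit ball. Separation says exactly that the population Gram matrix is positive definite. By Chebyshev's inequality, the empirical Gram matrix is at least half of it, except with probability $C/T$. The usual variance formula then gives $\E|\hat\beta-\beta|^2\le C/T$.

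\subsubsection{The Candidate Set}

We use a result of Ghosal and van der Vaart \cite[Theorem 3.1]{GV}. Consider the univariate Gaussian location mixtures whose mixing law is supported in $[-C\sqrt{\log T},C\sqrt{\log T}]$ and whose variance lies in a fixed compact subset of $(0,\infty)$. They can be covered by $\exp(O(\log^2T))$ balls of $L^1$ radius $1/T$.

Truncating a sub-Gaussian $\nu_i$ to such an interval costs at most $1/T$ in total variation. So we obtain covers of radius $C/T$ for the possible laws of $\xi_2,\dots,\xi_K$, and for those of $\xi_1+Z_0$, where $Z_0\sim\mathcal{N}(0,\sigma^2/K)$ is independent of $\xi_1$.

Since $\mathrm{diag}(\sigma_i^2)_{i\ge2}\succeq(\sigma^2/K)\mathbf{1}\mathbf{1}^\top$, the vector $(\varepsilon_i)_{i\ge2}$ can be written as $-Z_0\mathbf{1}$ plus an independent Gaussian vector. Thus $\xi_1$ enters $D$ only through $\xi_1+Z_0$. Replacing agents one at a time shows that two models in the same product of balls have $H^2\le\|p-\tilde p\|_1\le C/T$. Choose one member of $\mathcal{P}$ from each product that contains one. This gives $\mathcal{Q}\subset\mathcal{P}$ with
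\begin{equation}\label{eq:net}
\log|\mathcal{Q}|\le C\log^2T,\qquad\sup_{P\in\mathcal{P}}\min_{Q\in\mathcal{Q}}H^2(p_P,p_Q)\le C/T .
\end{equation}

\subsection{Convergence Analysis}

The next theorem does not require linear systematic biases.

\begin{theorem}[Regret of Blind Pitman Combining]\label{thm:alg}
Let $K\ge3$ and $|f_i|,|\hat f_i|\le1$. Suppose that $\sum_i\E(\hat f_i(X_i)-f_i(X_i))^2\le r_T$ for a fresh covariate vector $X$, and put $e_T=r_T+(\log T)^2/T$. Then for every $\theta$, every $t$ and every $P\in\mathcal{P}$,
\[
\E(\hat\theta_t-\theta_t)^2-\MSE^*(P)\le
\begin{cases}
C\,e_T\log^3T,&\mathcal{P}=\Pb(a),\\[2pt]
C\,e_T^{\,c_K\sigma^2/(\bar\sigma^2+\tau^2)},&\mathcal{P}=\Ps(\tau).
\end{cases}
\]
\end{theorem}

\begin{proof}
We may assume $r_T\le4K$.

\textbf{Step 1: The fitted disagreement law.}
We have $\hat D_t=D_t+d(X_t)$, where $d$ is the vector of differences of $f-\hat f$. It is bounded, and $\E|d(X)|^2\le Cr_T$. Given $\hat f$, the $\hat D_t$ in the second block are i.i.d.\ with density $p^*=\E_Xp(\cdot-d(X))$. Squared Hellinger distance is jointly convex, and $p$ is a mixture of Gaussians with covariance at least $\sigma^2I$. Hence $H^2(p^*,p)\le C\,\E_X|d(X)|^2$. By \eqref{eq:rho}, \eqref{eq:net} and the triangle inequality,
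\[
\E H^2(p,p_{\hat P})\le Ce_T .
\]

\textbf{Step 2: Error decomposition.}
For $t$ in the third block,
\[
\hat\theta_t-\theta_t=\big[\xi_{1,t}-m_P(D_t)\big]+\big[(f_1-\hat f_1)(X_{1,t})+m_P(D_t)-m_{\hat P}(D_t+d(X_t))\big].
\]
The first bracket has conditional mean zero given $D_t$, $X_t$, $\hat f$ and $\hat P$. So the regret is the mean square of the second bracket. By Lemma \ref{lem:growth},
\[
|m_{\hat P}(D_t+d(X_t))-m_{\hat P}(D_t)|\le C(1+|D_t|^2)\,|d(X_t)| .
\]
Since $D_t$ is independent of $(X_t,\hat f,\hat P)$, the regret is at most $Cr_T+C\,\E\Delta(P,\hat P)$.

\textbf{Step 3: Stability.}
Let $\eta=\max\{H(p,p_{\hat P}),1/T\}$. Then $\E\eta^2\le Ce_T$ and $\log(4/\eta)\le C\log T$. Theorem \ref{thm:bd} gives the first bound. Theorem \ref{thm:sg} and Jensen's inequality give the second.
\end{proof}

Section 4.2.1 gives $r_T=C/T$ for linear biases. Together with Theorem \ref{thm:lower}, this proves the table in the Introduction.

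\begin{corollary}[Minimax Regret]
Let $K\ge3$ and let the covariates be separated. Then, for all $a>0$ and $\tau\ge\bar\sigma$,
\[
\frac cT\le\cR_T(\Pb(a))\le\frac{C\log^5T}T,\qquad
c\,T^{-C_K\sigma^2/\tau^2}\le\cR_T(\Ps(\tau))\le C\,T^{-c_K\sigma^2/\tau^2}.
\]
\end{corollary}

If the $\theta_t$ are themselves i.i.d., their distribution can play the part of the third agent.

\begin{corollary}[Empirical Bayes With Unknown Error Laws]\label{cor:eb}
Let the $\theta_t$ be i.i.d.\ from an unknown law on $[-1,1]$. Let $K\ge2$ agents have $f_i=0$, unknown centered $\nu_i\in[-a,a]$, and unknown $\sigma_i\in[\sigma,\bar\sigma]$. There are estimates, computed from the reports alone, such that
\[
\E(\hat\theta_t-\theta_t)^2\le\E\,\mathrm{Var}(\theta_t\mid Y_{1,t},\dots,Y_{K,t})+C(\log T)^5/T .
\]
\end{corollary}

\begin{proof}
Add a virtual first agent who always reports $0=\theta_t-\E\theta+(\E\theta-\theta_t)$. It has the constant covariate $1$, coefficient $-\E\theta$, stochastic bias $\E\theta-\theta_t$, and noise level zero. The enlarged system has at least three agents, separated covariates, and an error model in $\Pb(\max\{a,2\})$.

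Its disagreement is $(Y_{i,t}-\E\theta)_{i\le K}$, so $\MSE^*$ is the Bayes risk. The error $\hat\theta_t-\theta_t$ is a function of covariates and errors alone, and the proof of Theorem \ref{thm:alg} uses only their joint law. The theorem therefore applies with $r_T=C/T$.
\end{proof}

\section{An Example Configuration}

Take three agents with no covariates, $\sigma_i=\sigma$, and $\nu_i=\pm i$ with equal probabilities. Every average with fixed weights has MSE at least $(1+\frac14+\frac19)^{-1}=36/49$.

The difference $\nu_2-\nu_1$ lies in $\{\pm1,\pm3\}$ and determines $\nu_1$ and $\nu_2$. The difference $\nu_3-\nu_1$ lies in $\{\pm2,\pm4\}$ and determines $\nu_3$. Rounding $D$ therefore recovers all three biases unless some $|\varepsilon_i-\varepsilon_1|\ge1$, which has probability at most $4e^{-1/(4\sigma^2)}$. Subtract the decoded biases and average. The decoding error in this average is at most $4$ and is independent of the average noise. Hence
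\[
\MSE^*\le\sigma^2/3+64\,e^{-1/(4\sigma^2)} .
\]
At $\sigma=0.1$ this is below $0.0034$, more than 200 times smaller than $36/49$. By Theorem \ref{thm:alg}, it is approached without any knowledge that the biases take two values.

Every learnability ratio of \cite{AA} is zero here, since no bias is predictable from covariates. Thus Theorem 1 of that paper cannot be read as a limit on all combining procedures.

\section{Discussion}

\subsection{The Value of Ground Truth}

For bounded stochastic biases, the regret without ground truth is already $1/T$ up to logarithms. For sub-Gaussian biases with $\tau\gg\sigma$, ground truth makes a polynomial difference.

To see this, suppose that $\sigma_1\ge\sigma$ and that $\theta_t$ is revealed on the training rounds. Then the joint density $\pi$ of $(\xi_1,D)$ can be fitted as in Section 4, with expected squared Hellinger error $C(\log T)^2/T$. Cauchy--Schwarz and Lemma \ref{lem:growth} give
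\[
\delta_1(x)^2\le C(1+|x|^2)\,(p+\tilde p)(x)\int\big(\sqrt{\pi(y,x)}-\sqrt{\tilde\pi(y,x)}\big)^2dy .
\]
By \eqref{eq:alg} and truncation, $H(\pi,\tilde\pi)\le\eta$ then implies $\Delta\le C\eta^2\log(4/\eta)$. So the supervised regret is at most $C(\log T)^3/T$ for every $\tau$, in contrast with Theorem \ref{thm:lower}(b).

\subsection{The Value of a Duplicate Agent}

The ambiguity in Theorem \ref{thm:lower}(c) requires all agents to have different error laws. Suppose that $K\ge3$, that agents $j$ and $k$ share an error law under $P$, and that $p=\tilde p$. Assume only that the errors are integrable and centered. By \eqref{eq:switch}, all the $\delta_i$ coincide. For imaginary $z$, identity \eqref{eq:id} becomes $|M_j(z_j)|^2\cL\delta_1(z)=0$. So $\cL\delta_1(z)=0$ whenever $\cL p(z)\ne0$.

If $\cL p(z)=0$, then $M_i(z_i)=\tilde M_{i'}(z_{i'})=0$ for some $i,i'$. For $l\notin\{i,i'\}$, both $\cL q_l(z)$ and $\cL\tilde q_l(z)$ vanish. Thus $\delta_1=0$ and $m=\tilde m$. One duplicated sensor makes the optimal combiner identifiable, however heavy the tails.

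\subsection{Limitations and Extensions}

\begin{enumerate}
\item \textbf{Constants.} The number of agents is fixed, and our constants grow rapidly with $K$ and $a/\sigma$. We determine the bounded rate up to logarithms and the sub-Gaussian exponent up to a factor depending on $K$.
\item \textbf{Computation.} The algorithm searches $\exp(O(\log^2T))$ candidates, and we report no experiments. The stability theorems apply to any fit within the class, so a faster density estimator would inherit their guarantees.
\item \textbf{Model.} Errors are independent across agents and stationary in time, and $\theta_t$ is scalar. For vector parameters with independent error coordinates, the results apply to each coordinate.
\end{enumerate}

\section{Conclusion}

Stochastic bias that no covariate predicts can still be partly removed, and the best rule for removing it can be learned from disagreements alone. With three agents, separated covariates and bounded stochastic biases, this rule is learned at a nearly parametric rate. With sub-Gaussian biases the exponent is governed by the ratio of noise variance to squared tail scale, and with heavier tails the rule may not be identifiable at all.

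\end{document}
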